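# Winning Rates of $(n,k)$ Coset Monogamy Games over Structured Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(n,k)$ Coset Monogamy Game, two separated players must recover the Pauli-X and Pauli-Z errors on the state of a random $k$-dimensional subspace of $\mathbb F_2^n$. For uniformly random subspaces, Schleppy and Soljanin bounded the winning rate by $2^{-R^*/2}$, where $R=k/n$ and $R^*=\min\{R,1-R\}$, and found the unentangled rate $2^{-R^*}$. We show how far their bound can be improved when other subspace ensembles are allowed. For ensembles defined by a linear space of matrices, we prove that the optimal winning probability equals the entangled value of a CHSH-type nonlocal game. For every even $k\le n/2$, this gives $2^k$ subspaces with pairwise trivial intersections and winning probability $(1+o(1))2^{-k/2}$. Their method is therefore tight on these ensembles, including the leading constant. We also prove that the worst-case winning rate is exactly $2^{-\min\{R^*,(1-R^*)/2\}}$ over ensembles whose two syndrome maps are universal hash families. Our lower bounds concern structured ensembles, not the uniform one.

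## I. Introduction

Many quantum cryptographic schemes hide classical data in a random basis and disclose the basis later. A monogamy game measures how much of the data two accomplices can recover if they must split the state before the disclosure. In the coset game of Coladangelo, Liu, Liu and Zhandry [2], the basis is given by a subspace $W\subseteq\mathbb F_2^n$. Bob must find the bit-flip error modulo $W$, and Charlie must find the phase error modulo $W^\perp$.

For uniform $W$ of dimension $n/2$, Culf and Vidick [3] proved exponential decay of the winning probability using the overlap method of [4]. Schleppy and Soljanin [1] extended the game to every dimension $k$. For $k\le n/2$, they proved the upper bound $O(2^{-k/2})$ and showed that unentangled strategies achieve $\Theta(2^{-k})$. At $n=2k$, Beigi and Tomamichel [5] sharpened the upper bound to $2^{-k/2}+2^{-k}$, while channels that simply divide the qubits in half achieve only $O(2^{-k})$ [6]. These works do not decide whether the square root between the two estimates reflects a real attack; see also [7].

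The overlap method applies to other families of subspaces too. Such families are of independent interest, since a uniform subspace takes about $k(n-k)$ bits to announce, whereas $O(n)$ bits suffice for universal hashing. In the present work, Alice draws $W$ from a general ensemble. We prove the following for $1\le k\le n/2$.

1. If $W$ is the graph of a uniform matrix from a linear space, the game has exactly the entangled value of an explicit nonlocal game (Theorem 1). For multiplication in $\mathbb F_q$, $q=2^k$, this is the game $\mathrm{CHSH}_q$ of [8].
2. For even $k$, there are $2^k$ subspaces with pairwise trivial intersections whose value lies between $2^{-k/2}$ and $2^{-k/2}+2^{-k}$ (Theorem 2).
3. The largest value of a universal ensemble is $\Theta(2^{-k}+2^{-(n-k)/2})$ (Theorem 3).
4. If $n=2k$ and $3\mid k$, an ensemble that is universal even for pairs of vectors can have value $\Omega(2^{-2k/3})$ (Theorem 4).

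In items 2–4, unentangled strategies win with probability at most $2^{1-k}$.

The use of subfields to win $\mathrm{CHSH}_q$ with probability $\Omega(q^{-1/2})$ is due to Bavarian and Shor [9]. Lemma 2 is an explicit form of their strategy, and Theorem 4 carries their incidence-geometric idea from planes to quadrangles. A bound of the shape in item 3 is known for classical CHSH strategies with unbalanced inputs [10]. Our upper bound adapts the collision estimate behind the quantum leftover hash lemma [11]. To our knowledge, the four theorems are new.

Section II contains notation and two lemmas, and Section III defines the game. Sections IV–VII prove the four theorems in order.

## II. Preliminaries and Notation

We write $\ell=n-k$, $K=2^k$ and $L=2^\ell$. The set of $k$-dimensional subspaces of $\mathbb F_2^n$ is $\mathrm{Gr}_2(n,k)$, and $\mathrm{CS}(W)$ is a set of coset representatives of $W$. The coset state
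$$|W_{x,z}\rangle=K^{-1/2}\sum_{u\in W}(-1)^{z\cdot u}|x+u\rangle$$
depends, up to sign, only on $x+W$ and $z+W^\perp$. These states form an orthonormal basis as $x$ and $z$ range over $\mathrm{CS}(W)$ and $\mathrm{CS}(W^\perp)$. With $|\hat z\rangle=H^{\otimes n}|z\rangle$, we have
$$\sum_{x\in \mathrm{CS}(W)}|W_{x,z}\rangle\langle W_{x,z}|=\sum_{y\in z+W^\perp}|\hat y\rangle\langle \hat y|,\qquad |\langle V_{x,z}|W_{x',z'}\rangle|\le \frac{|V\cap W|}{K}.\tag{1}$$

Hilbert spaces are finite-dimensional. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and PVM means projective measurement. The trace from a binary field to $\mathbb F_2$ is $\mathrm{tr}$.

An *ensemble* is a distribution $\mu$ on $\mathrm{Gr}_2(n,k)$. It is *universal* if, for every $a\ne0$,
$$\Pr_{W\sim\mu}[a\in W]\le 1/L,\qquad \Pr_{W\sim\mu}[a\in W^\perp]\le 1/K.\tag{2}$$
Equivalently, $x\mapsto x+W$ and $z\mapsto z+W^\perp$ are universal hash families (cf. [12]). A universal ensemble has *order two* if, in addition, every two-dimensional subspace lies in $W$ with probability at most $L^{-2}$ and in $W^\perp$ with probability at most $K^{-2}$. The uniform ensemble has all these properties.

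We will use two lemmas. The first is [4, Lemma 2] applied to the cyclic shifts.

**Lemma 1.** *If projections $P_1,\dots,P_N$ satisfy $\|P_iP_j\|\le c$ for $i\ne j$, then $\|\sum_iP_i\|\le1+(N-1)c$.*

**Lemma 2.** *Let $r$ be a power of two. On $\mathbb F_{r^2}$, write $\bar y=y^r$, and define $f(y)=y/\bar y$ for $y\ne0$ and $f(0)=1$. For every $u$, at least $r$ elements $v$ satisfy $f(u)+f(v)=uv$.*

*Proof.* If $u=0$, every $v\in\mathbb F_r$ is a solution. If $u,v\neq0$, dividing by $uv$ turns the equation into $w+\bar w=1$, where $w=1/(\bar uv)$. The map $w\mapsto w+\bar w$ is $\mathbb F_r$-linear and onto $\mathbb F_r$. So there are exactly $r$ solutions $w$, all nonzero, and each determines a different $v$. ∎

## III. Game Definition

> **Protocol 1: Coset Monogamy Game over $\mu$**
>
> **Parameters:** A channel $\Phi$ from $n$ qubits to $\mathcal H_B\otimes\mathcal H_C$, and for each $W$, measurements $\{B^W_x\}_{x\in\mathrm{CS}(W)}$ on $\mathcal H_B$ and $\{C^W_z\}_{z\in\mathrm{CS}(W^\perp)}$ on $\mathcal H_C$.
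>
> **Game Procedure:** Alice draws $W\sim\mu$ and uniform $x,z\in\mathbb F_2^n$. She sends $|W_{x,z}\rangle$ through $\Phi$ and then reveals $W$. Bob and Charlie measure and obtain $x'$ and $z'$.
>
> **Win Condition:** $x+x'\in W$ and $z+z'\in W^\perp$.

The *value* $p(\mu)$ is the supremum of the winning probability. The uniform ensemble gives the game of [1]. Handing the state to Bob shows that $p(\mu)\ge1/K$. Applying $H^{\otimes n}$ and exchanging the players shows that replacing $W$ by $W^\perp$ preserves the value. This replacement also preserves universality.

Given PVMs for the players, put
$$\Pi^W=\sum_{x,z}|W_{x,z}\rangle\langle W_{x,z}|\otimes B^W_x\otimes C^W_z,\qquad \bar\Pi=\mathbb E_{W\sim\mu}\Pi^W,$$
where the first factor is an $n$-qubit register $A$. The following reformulation comes from [3] and [1]. We include a proof because our attacks use it.

**Lemma 3.** *$p(\mu)=\sup\|\bar\Pi\|$, where the supremum is over the players' spaces and PVMs.*

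*Proof.* By Naimark dilation, we may assume the measurements are PVMs. Coset states are real, so the winning probability is $\mathrm{Tr}[\bar\Pi\rho]$, where $\rho$ is the Choi state of $\Phi$. This proves "$\le$".

Conversely, fix a unit vector $\psi$ on $ABC$. Let $\Phi$ prepare $\psi$ and measure its input together with $A$ in the Bell basis $2^{-n/2}\sum_yX^aZ^b|y\rangle\otimes|y\rangle$. Both players receive the outcome $(a,b)$. On input $|W_{x,z}\rangle$, this outcome leaves the vector $\pm2^{-n/2}(\langle W_{x+a,z+b}|\otimes I)\psi$. The players apply their PVMs and add $a$ and $b$ to their respective answers. As $(a,b)$ varies, each pair of cosets occurs $2^n$ times, so they win with probability $\langle\psi|\bar\Pi|\psi\rangle$. ∎

The proof of [1, Theorem 1] establishes the overlap estimate
$$\|\Pi^V\Pi^W\|\le\sqrt{|V\cap W|/K}\qquad\text{for all }V,W\in\mathrm{Gr}_2(n,k).\tag{3}$$

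As in [1], the *unentangled value* $p^u(\mu)$ is the maximum of $\|\mathbb E_W|\phi_W\rangle\langle\phi_W|\|$ over choices of one coset state $\phi_W$ for each $W$. This operator has the same nonzero spectrum as the matrix $(\mu(W)\langle\phi_V|\phi_W\rangle)_{V,W}$. Bounding its absolute row sums by (1) gives
$$p^u(\mu)\le\max_{V\in\operatorname{supp}\mu}\mathbb E_W|V\cap W|/K.\tag{4}$$
In particular, $p^u(\mu)\le1/K+1/L$ for universal $\mu$.

## IV. An Equivalence with Nonlocal Games

Let $\mathcal M$ be a linear space of $\ell\times k$ binary matrices. For $M\in\mathcal M$, put
$$W_M=\{(u,Mu):u\in\mathbb F_2^k\},\qquad\text{so that}\qquad W_M^\perp=\{(M^Tv,v):v\in\mathbb F_2^\ell\}.$$
Let $\mu_{\mathcal M}$ be the distribution of $W_M$ for uniform $M$.

In the nonlocal game $G_{\mathcal M}$, Bob receives $v\in\mathbb F_2^\ell$ and Charlie receives $u\in\mathbb F_2^k$, uniformly and independently. They answer with linear functionals $\beta,\gamma:\mathcal M\to\mathbb F_2$, and win if
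$$\beta(M)+\gamma(M)=v\cdot Mu\qquad\text{for all }M\in\mathcal M.$$
Let $\mathrm{val}^*(G_{\mathcal M})$ be the supremum of their winning probability over finite-dimensional entangled strategies.

**Theorem 1.** *For every linear space $\mathcal M$, $\;p(\mu_{\mathcal M})=\mathrm{val}^*(G_{\mathcal M})$.*

*Proof.* Label the coset states of $W_M$ by $x=(0,t)$ and $z=(s,0)$, so that Bob must find $t$ and Charlie must find $s$. In the basis $|e_{u,v}\rangle=|u\rangle\otimes H^{\otimes\ell}|v\rangle$, these states are
$$|M;t,s\rangle=2^{-n/2}\sum_{u,v}(-1)^{v\cdot Mu+t\cdot v+s\cdot u}|e_{u,v}\rangle.\tag{5}$$
We abbreviate $\Pi^{W_M}$ to $\Pi^M$.

*From the nonlocal game to the coset game.* Take a strategy with unit vector $\chi$, PVMs $\{P^v_\beta\}$ and $\{Q^u_\gamma\}$, and winning probability $w>0$. Define Hermitian unitaries $P^v(M)=\sum_\beta(-1)^{\beta(M)}P^v_\beta$ and $Q^u(M)=\sum_\gamma(-1)^{\gamma(M)}Q^u_\gamma$. Give the players additional registers $B'$ and $C'$, and consider the unit vectors
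$$\sigma_M=2^{-n/2}\sum_{u,v}(-1)^{v\cdot Mu}\,|e_{u,v}\rangle_A|v\rangle_{B'}|u\rangle_{C'}\otimes\bigl(P^v(M)\otimes Q^u(M)\bigr)\chi .$$

When $W_M$ is announced, Bob applies $P^v(M)$ controlled on $B'$ and measures $B'$ in the Hadamard basis. Charlie does the same with $Q^u(M)$ and $C'$. On $\sigma_M$ the unitaries cancel, and by (5) the outcomes $t,s$ leave $A$ in the state $|M;t,s\rangle$. Hence $\Pi^M\sigma_M=\sigma_M$, and so $\Pi^M\ge|\sigma_M\rangle\langle\sigma_M|$.

By orthogonality of characters, $\mathbb E_M(-1)^{v\cdot Mu}P^v(M)\otimes Q^u(M)$ is the projection onto the winning answers for $(u,v)$. Therefore $\bar\sigma=\mathbb E_M\sigma_M$ satisfies $\|\bar\sigma\|^2=w$. For $\psi=\bar\sigma/\sqrt w$, we obtain
$$\langle\psi|\bar\Pi|\psi\rangle\ge\mathbb E_M|\langle\psi|\sigma_M\rangle|^2\ge|\langle\psi|\bar\sigma\rangle|^2=w .$$

*From the coset game to the nonlocal game.* Take PVMs $\{B^M_t\}$ and $\{C^M_s\}$, and a unit eigenvector $\psi$ of $\bar\Pi$ with eigenvalue $p=\|\bar\Pi\|>0$. Define
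$$\chi_M=\sum_{t,s}\bigl(\langle M;t,s|\otimes B^M_t\otimes C^M_s\bigr)\psi .$$
The summands are orthogonal, so $\mathbb E_M\|\chi_M\|^2=p$. Define unitaries $B^M(v)=\sum_t(-1)^{t\cdot v}B^M_t$ and $C^M(u)=\sum_s(-1)^{s\cdot u}C^M_s$. By (5),
$$\Pi^M\psi=\sum_{t,s}|M;t,s\rangle\otimes(B^M_t\otimes C^M_s)\chi_M=2^{-n/2}\sum_{u,v}(-1)^{v\cdot Mu}|e_{u,v}\rangle\otimes\bigl(B^M(v)\otimes C^M(u)\bigr)\chi_M.\tag{6}$$

Let the players share the unit vector $(p|\mathcal M|)^{-1/2}\sum_M|M\rangle|M\rangle\otimes\chi_M$, each holding one copy of $M$. On input $v$, Bob applies $B^M(v)$ controlled on his copy. He then measures that copy in the basis $|\mathcal M|^{-1/2}\sum_M(-1)^{\beta(M)}|M\rangle$ and answers $\beta$. Charlie proceeds in the same way.

For fixed $(u,v)$ there are $|\mathcal M|$ winning answer pairs. Each leaves the vector
$$(p|\mathcal M|)^{-1/2}\,\mathbb E_M(-1)^{v\cdot Mu}\bigl(B^M(v)\otimes C^M(u)\bigr)\chi_M .$$
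By (6), the winning probability averaged over $(u,v)$ is $p^{-1}\|\mathbb E_M\Pi^M\psi\|^2=p$. Lemma 3 completes both directions. ∎

For example, if $n=2k$ and $\mathcal M$ consists of the diagonal matrices, then $G_{\mathcal M}$ is $k$ parallel CHSH games. Perfect parallel repetition for XOR games [13] gives $p(\mu_{\mathcal M})=\cos^n(\pi/8)$, which is the rate in the upper bound of [3].

## V. Ensembles Attaining the Overlap Bound

Let $k,\ell\ge1$ and $\mathbb F=\mathbb F_{2^d}$ with $d\ge\max\{k,\ell\}$. Embed $\mathbb F_2^k$ and $\mathbb F_2^\ell$ linearly in $\mathbb F$. For $\lambda\in\mathbb F$, define $M_\lambda$ by
$$v\cdot M_\lambda u=\mathrm{tr}(\lambda uv).$$
These matrices form a linear space $\mathcal M$. We call $\mu_{\mathcal M}$ the *field ensemble of degree $d$*.

**Lemma 4.** *The field ensemble is universal. If $d$ is even, its value is at least $2^{-d/2}$.*

*Proof.* For $u\ne0$, the product $\lambda u$ is uniform in $\mathbb F$, so $M_\lambda u$ is uniform in $\mathbb F_2^\ell$. Thus $(u,y)\in W_M$ with probability $1/L$. No nonzero vector $(0,y)$ lies in $W_M$. The same argument for $M_\lambda^T$ gives the second half of (2).

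Fix a linear map $M\mapsto\lambda(M)$ with $M_{\lambda(M)}=M$. An element $b\in\mathbb F$ then defines the answer $M\mapsto\mathrm{tr}(\lambda(M)b)$. The answers defined by $b$ and $c$ win $G_{\mathcal M}$ whenever $b+c=uv$.

Let $r=2^{d/2}$, and let the players share a uniform $h\in\mathbb F$. Bob uses $b=f(v+h)$ and Charlie uses $c=f(u)+uh$. They win whenever $f(u)+f(v+h)=u(v+h)$, which has probability at least $1/r$ by Lemma 2. Now apply Theorem 1. ∎

**Theorem 2.** *Let $k$ be even with $2\le k\le n/2$. There are $2^k$ subspaces in $\mathrm{Gr}_2(n,k)$ with pairwise trivial intersections whose uniform distribution $\mu$ satisfies*
$$2^{-k/2}\le p(\mu)\le2^{-k/2}+2^{-k},\qquad p^u(\mu)\le2^{1-k}.$$
*If $n=2k$, this ensemble is universal.*

*Proof.* For $n=2k$, take the field ensemble of degree $k$. The matrices $M_\lambda+M_{\lambda'}=M_{\lambda+\lambda'}$ are invertible for $\lambda\ne\lambda'$, so the $K$ subspaces intersect trivially. Lemma 4 gives universality and the lower bound.

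For $n>2k$, append zero rows to these matrices. The intersections remain trivial, and Bob can ignore the new bits of $v$, so the lower bound persists.

Lemma 1 and (3) give the upper bound. Finally, $\mathbb E_W|V\cap W|=1+(K-1)/K<2$ for each $V$ in the family, so (4) bounds $p^u$. ∎

For $n=2k$, the attack is explicit. The channel of Lemma 3 is run with
$$\psi\ \propto\sum_{u,v:\ f(u)+f(v)=uv}|e_{u,v}\rangle_A\,|v\rangle_B\,|u\rangle_C .$$
When $\lambda$ is announced, each player applies the phase $|y\rangle\mapsto(-1)^{\mathrm{tr}(\lambda f(y))}|y\rangle$ and measures in the Hadamard basis.

Adding the subspace $\{0\}\oplus\mathbb F_2^k$ completes this family to the Desarguesian spread. Every nonzero vector then lies in $W$ with probability $1/(K+1)$, exactly as in the uniform ensemble. The same attack and upper bound place the value between $\frac K{K+1}K^{-1/2}$ and $K^{-1/2}+K^{-1}$.

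## VI. The Winning Rate of Universal Ensembles

Let $P_{k,n}$ be the supremum of $p(\mu)$ over universal ensembles on $\mathrm{Gr}_2(n,k)$. Theorem 2 determines it asymptotically for $n=2k$ with $k$ even. When the dimensions are unbalanced, universality yields a bound stronger than that of [1].

**Theorem 3.** *For $1\le k\le n/2$,*
$$\max\bigl\{2^{-k},\,2^{-\lceil(n-k)/2\rceil}\bigr\}\le P_{k,n}\le\bigl(2^{-k/2}+2^{-(n-k)/4}\bigr)^2 .$$
*Consequently, for every $R\in[0,1]$,*
$$\lim_{n\to\infty}P_{\lfloor nR\rfloor,n}^{1/n}=2^{-\min\{R^*,\,(1-R^*)/2\}} .$$

We first treat states in which Bob can rarely guess the full computational-basis value of $A$.

**Lemma 5.** *Let $\mu$ be universal. Suppose a unit vector $\phi$ on $ABC$ satisfies*
$$\sum_{x\in\mathbb F_2^n}\langle\phi|\bigl(|x\rangle\langle x|\otimes G_x\otimes I\bigr)|\phi\rangle\le\delta$$
*for every POVM $\{G_x\}$ on $\mathcal H_B$. Then $\langle\phi|\bar\Pi|\phi\rangle\le\sqrt{\delta/K}+L^{-1/2}$.*

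*Proof.* Write $\phi=\sum_x|x\rangle\otimes\phi_x$. Regard $\phi_x$ as a matrix $A_x$, so that $(B\otimes C)\phi_x$ corresponds to $BA_xC^T$. Put $\rho_x=A_xA_x^\dagger$, $\rho=\sum_x\rho_x$ and $N_x=\rho^{-1/4}A_x$, with inverses taken on the support of $\rho$. The nonnegative numbers
$$c(x,x')=\|N_x^\dagger N_{x'}\|_2^2=\mathrm{Tr}\bigl[\rho^{-1/2}\rho_x\rho^{-1/2}\rho_{x'}\bigr]$$
sum to $1$. The operators $\rho^{-1/2}\rho_x\rho^{-1/2}$ sum to a projection and can be completed to a POVM. Hence $\sum_xc(x,x)\le\delta$.

Fix $W$. For $x\in\mathrm{CS}(W)$ and $z\in\mathrm{CS}(W^\perp)$, define
$$S_z=(C^W_z)^T,\qquad N_{x,z}=K^{-1/2}\sum_{u\in W}(-1)^{z\cdot u}N_{x+u},\qquad T_x=\sum_zN_{x,z}S_zN_{x,z}^\dagger .$$
Then $\langle\phi|\Pi^W|\phi\rangle=\sum_x\mathrm{Tr}[\rho^{1/4}B^W_x\rho^{1/4}\,T_x]$. The positive operators $\rho^{1/4}B_x^W\rho^{1/4}$ sum to $\rho^{1/2}$, so their squared Hilbert–Schmidt norms sum to at most $1$. By Cauchy–Schwarz,
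$$\langle\phi|\Pi^W|\phi\rangle^2\le\sum_x\|T_x\|_2^2=\sum_{x,z,z'}\|S_zN_{x,z}^\dagger N_{x,z'}S_{z'}\|_2^2 .\tag{7}$$

Expand
$$N_{x,z}^\dagger N_{x,z'}=\frac1K\sum_{u,u'\in W}(-1)^{z\cdot u+z'\cdot u'}N_{x+u}^\dagger N_{x+u'}=\Delta_{x,z+z'}+O_{x,z,z'},$$
where $\Delta$ collects the terms with $u=u'$, and $z+z'$ is taken modulo $W^\perp$. Parseval's identity on $W$ and on $W\times W$ gives
$$\sum_{x,y}\|\Delta_{x,y}\|_2^2=\frac1K\sum_{a\in\mathbb F_2^n}c(a,a)\le\frac\delta K,\qquad \sum_{x,z,z'}\|O_{x,z,z'}\|_2^2=\sum_{\substack{a\ne a'\\a+a'\in W}}c(a,a')=:\eta_W .$$

Since $\{S_z\}$ is a PVM, the matrices $S_z\Delta_{x,y}S_{z+y}$ for different $z$ are distinct blocks of $\Delta_{x,y}$. Their squared norms therefore sum to at most $\|\Delta_{x,y}\|_2^2$. Also, $\|S_zO_{x,z,z'}S_{z'}\|_2\le\|O_{x,z,z'}\|_2$. The triangle inequality in (7) now yields
$$\langle\phi|\Pi^W|\phi\rangle\le\sqrt{\delta/K}+\sqrt{\eta_W}.$$
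By (2), $\mathbb E_W\eta_W\le1/L$. Averaging over $W$ and using concavity of the square root proves the lemma. ∎

*Proof of Theorem 3.* The lower bound follows from $p(\mu)\ge1/K$ and Lemma 4 with $d=2\lceil\ell/2\rceil$.

For the upper bound, fix a universal ensemble and PVMs. We split the state space into a part where Charlie guesses poorly and a part where Lemma 5 applies.

Extend $C^W_z$ to all $z\in\mathbb F_2^n$ so that it is constant on cosets of $W^\perp$. Put $D_z=\mathbb E_WC^W_z-I/K$. Dropping Bob's condition and using (1) gives
$$\bar\Pi\le \frac IK+\sum_{z\in\mathbb F_2^n}|\hat z\rangle\langle\hat z|\otimes I\otimes D_z.\tag{8}$$
For $a\in W$, the operator $C^W(a)=\sum_{z\in\mathrm{CS}(W^\perp)}(-1)^{a\cdot z}C^W_z$ is a Hermitian unitary. Fourier inversion gives
$$D_z=\sum_{a\ne0}(-1)^{a\cdot z}F_a,\qquad F_a=\frac1K\sum_{W\ni a}\mu(W)\,C^W(a).$$
By (2), $\|F_a\|\le2^{-n}$. Hence $\sum_zD_z^2=2^n\sum_{a\ne0}F_a^2\le I$.

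Fix $\epsilon>0$, and let $E_z$ be the spectral projection of $D_z$ for $(\epsilon,\infty)$. Since $\epsilon^2E_z\le D_z^2$, we have $\sum_zE_z\le\epsilon^{-2}I$. Define the projection $E=\sum_z|\hat z\rangle\langle\hat z|\otimes I\otimes E_z$. By (8),
$$\|(I-E)\bar\Pi(I-E)\|\le1/K+\epsilon.\tag{9}$$

The projection $E$ acts only on $AC$, and for every $x\in\mathbb F_2^n$,
$$\bigl\|E\,(|x\rangle\langle x|\otimes I)\,E\bigr\|=\|\langle x|E|x\rangle\|=2^{-n}\Bigl\|\sum_zE_z\Bigr\|\le\delta:=\frac1{KL\epsilon^2}.$$
Tensoring with $G_x$ and summing over $x$ shows that every unit vector in the range of $E$ satisfies the hypothesis of Lemma 5. Therefore
$$\|E\bar\Pi E\|\le\frac1{\epsilon K\sqrt L}+\frac1{\sqrt L}.\tag{10}$$

Finally, $\bar\Pi=\bar\Pi^{1/2}(I-E)\bar\Pi^{1/2}+\bar\Pi^{1/2}E\bar\Pi^{1/2}$, and the two summands have the norms bounded in (9) and (10). With $\epsilon=K^{-1/2}L^{-1/4}$, we get
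$$\|\bar\Pi\|\le K^{-1}+2K^{-1/2}L^{-1/4}+L^{-1/2}=(K^{-1/2}+L^{-1/4})^2 .$$
The two bounds of the theorem differ by a factor of at most $4\sqrt2$. This gives the limit for $0<R\le1/2$. The case $R=0$ is trivial, and $R>1/2$ follows by replacing $W$ with $W^\perp$. ∎

The behavior changes at $R=1/3$ and $R=2/3$. For $k\le n/3$, no strategy against a universal ensemble wins with probability above $4\cdot 2^{-k}$, and handing the state to Bob already achieves $2^{-k}$. For $1/3<R<2/3$, the field ensembles used above and their duals give entanglement an exponential advantage.

## VII. Universal Ensembles of Order Two

The exponential advantage can persist when the ensemble is also required to behave well on pairs of vectors.

**Theorem 4.** *If $n=2k$ and $k$ is a positive multiple of $3$, there is a universal ensemble $\mu$ of order two with $p(\mu)\ge2^{-8}\,2^{-2k/3}$.*

*Proof.* Put $q=2^k=r^3$ and identify $\mathbb F_2^k$ with $\mathbb F_q$. Let $\mathcal M$ consist of the matrices defined by
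$$v\cdot Mu=\mathrm{tr}(\lambda uv+\lambda'u^2v),\qquad\lambda,\lambda'\in\mathbb F_q .$$
For distinct nonzero $u,u'$, the map $(\lambda,\lambda')\mapsto(\lambda u+\lambda'u^2,\lambda u'+\lambda'u'^2)$ has determinant $uu'(u+u')\ne0$. So $(Mu,Mu')$ is uniform. The transpose corresponds to $v\mapsto\lambda v+\sqrt{\lambda'}\sqrt v$, and the same calculation applies with $\sqrt v$ in place of $u$. As $W_M$ and $W_M^\perp$ are graphs, $\mu_{\mathcal M}$ is universal of order two.

By Theorem 1, it suffices to give a classical strategy whose two answers in $\mathbb F_q^2$ sum to $(uv,u^2v)$ for at least $2^{-8}r^4$ input pairs. Indeed, $r^4/q^2=2^{-2k/3}$.

Equip $\mathbb F_q^4$ with the alternating form $y_0y_3'+y_3y_0'+y_1y_2'+y_2y_1'$. *Points* are one-dimensional subspaces, *lines* are totally isotropic two-dimensional subspaces, and a *flag* is an incident point–line pair. This is the symplectic generalized quadrangle [14]. It has $(q+1)(q^2+1)$ points and as many lines, and each element is incident with $q+1$ others. By Witt's theorem, $\mathrm{Sp}_4(q)$ is transitive on flags. It is also transitive on each of the following classes of ordered pairs of distinct elements: orthogonal points, nonorthogonal points, meeting lines and disjoint lines.

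Call the following elements *affine*, with labels $u$ and $v$ respectively:
$$\langle(1,u,c_0,c_1)\rangle,\qquad\langle(1,0,b_0,b_1),(0,1,v,b_0)\rangle .$$
They are incident exactly when $c_0=b_0+uv$ and $c_1=b_1+ub_0$. In that case,
$$(b_0,b_1)+(c_0,\,c_1+uc_0)=(uv,u^2v).\tag{11}$$
There are $q^4$ flags with both elements affine. Since $q\ge8$, these are more than $3/4$ of all flags.

An affine point shares its label with $q-1$ of the $q^2+q$ other points orthogonal to it, and with $q^2-q$ of the $q^3$ remaining points. The same counts hold for meeting and disjoint lines, because two affine lines with the same label meet exactly when their values of $b_0$ agree. Hence a uniform $g\in\mathrm{Sp}_4(q)$ maps two given distinct points, or two given distinct lines, to affine elements with equal labels with probability at most $1/q$.

The elements defined over $\mathbb F_r$ comprise fewer than $2q$ points and fewer than $2q$ lines, and form more than $r^4$ flags. Apply a uniform $g$ to them, and mark each image independently with probability $1/8$. Retain a marked element if it is affine and no other marked element of its kind has its label.

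A given element shares its label with another marked element of its kind with probability at most $2q\cdot\frac18\cdot\frac1q=\frac14$. Each flag is therefore retained with probability at least
$$\tfrac1{64}\left(\tfrac34-\tfrac14-\tfrac14\right)=2^{-8}.$$
Fix an outcome with at least $2^{-8}r^4$ retained flags. Bob answers $(b_0,b_1)$ from the retained line labeled $v$, and Charlie answers $(c_0,c_1+uc_0)$ from the retained point labeled $u$. A player with no such element answers arbitrarily. By (11), each retained flag gives a different winning input pair. ∎

## VIII. Conclusion

We identified coset monogamy games over linear matrix spaces with CHSH-type nonlocal games. The resulting attacks attain the overlap bound used in [1], so its square root cannot be removed as a general inequality at any subspace rate $0<R<1$. For universal ensembles, the best possible bound on the winning rate is $2^{-\min\{R^*,(1-R^*)/2\}}$.

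The upper bound of Theorem 3 also covers the uniform ensemble, but we have not determined that ensemble's rate for $1/3<R<2/3$. Nor have we proved an upper bound matching Theorem 4. At $R=1/2$, our examples show that any improvement on the rate $2^{-1/4}$ of [1], [5] must use more than universality. Any improvement beyond $2^{-1/3}$ must use more than universality of order two.
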